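# The Price of a Worst-Case Guarantee on Long Trips in Random Road Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A driver who maximizes expected utility subject to a hard deadline gives something up for the guarantee. We ask how this loss grows with the length $n$ of the trip in a statistically homogeneous road network.

For linear and exponential utilities, we find an exact formula for the loss per unit distance in terms of ordinary shortest-path problems. It is zero for risk-seeking, risk-neutral and mildly risk-averse drivers, but it can be positive for more risk-averse ones. For risk-neutral drivers on grids with equal mean travel times, and for a range of risk attitudes on isotropic networks, we prove more: the tightest feasible deadline costs only $O(1)$ on a typical trip, however long. On the grid, fixed routes can pay order $n$ for the same guarantee.

**Keywords:** Planning, Worst-Case Constraints, Utility Functions, First-Passage Percolation

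## 1. INTRODUCTION

Expected utility and worst-case analysis are two standard ways to account for risk in planning. Ermon, Gomes, Selman and Vladimirsky [5] combine them by maximizing expected utility over the policies that meet a bound with certainty. In their experiments, each road receives a randomly drawn travel-time distribution. For one source and destination, they improve the worst case at no cost in expectation. For another, the improvement has a cost.

In this paper, we ask how large that cost is on a long trip. The fastest route on average and the fastest route in the worst case may differ along their whole length, so one might expect a cost proportional to the distance. An adaptive driver, however, saves time against the worst case on nearly every road, and can spend the savings on a faster route.

We prove two results. Theorem 1 computes the optimal constrained value per unit distance. For a driver with risk aversion $\gamma>0$, it is a supremum involving the *unconstrained* values of all more risk-averse drivers. This gives the exact deadline at which the guarantee becomes free to first order. Theorem 2 gives conditions under which the total price stays bounded, even when the deadline has no margin at all.

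We then apply the results to two grid networks. With the travel times of [5], the tightest guarantee costs $O(1)$ adaptively and order $n$ with a fixed route. In the second network, the same guarantee costs a risk-neutral driver $O(1)$ and a risk-averse driver at least $n/10$.

## 2. RELATED WORK

Without a deadline, linear and exponential utilities lead to ordinary shortest-path problems [14]. With a deadline, the problem can be solved by dynamic programming over the elapsed time [5]. For linear utility, Bruyère, Filiot, Randour and Raskin [2] prove that it is NP-hard and may require pseudo-polynomial memory. Approximation algorithms for adaptive routing with non-linear utilities appear in [6, 11]. These works solve a given instance. To our knowledge, the growth of the price with distance has not been studied.

The closest result is the mean-payoff theorem of [2]. Inside a suitable end component of a fixed finite game, alternating between an expectation-optimal strategy and a worst-case strategy nearly attains the optimal long-run average while keeping a guarantee. Conservative bandit algorithms [17] also build up a reserve before taking risks. Section 5 borrows this idea. In our setting the guarantee has zero margin and the loss is bounded in total. Moreover, the driver must leave the safe route, and the main difficulty is to control the worst-case distance to the goal along a different route.

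The update rule in Section 4 is the virtual queue of Neely [16], analyzed as in online gradient descent [18]. We use it to adjust the risk aversion. The resulting formula has the form of Hopf's formula for Hamilton–Jacobi equations with convex data [10].

Our geometric tools come from first-passage percolation [1]. Lemmas 2 and 3 are standard arguments in that field. Lemma 5 is a two-sided variant of the "good times" theorem of Gouëzel and Karlsson [8]. The use of averaged distance increments to direct geodesics comes from Hoffman [9] and Damron and Hanson [3].

## 3. PROBLEM DEFINITION

**Networks.** Fix $d\ge2$ and a constant $R$. A *map* is an undirected graph with vertices in $\mathbb R^d$ such that:

- distinct vertices are at distance at least 1;
- every point of $\mathbb R^d$ is within $R$ of a vertex;
- every edge $e$ has Euclidean length $w_e\le R$;
- any vertices $u,v$ are joined by a path of at most $R|u-v|$ edges.

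Degrees are then bounded by a constant $\Delta\ge2$.

The map may be random. Given the map, the edges receive i.i.d. random probability laws $\mathcal L_e$, drawn from a fixed distribution. These laws are supported in a fixed compact subinterval of $(0,\infty)$ and are not point masses. Each traversal of $e$ takes a time $\xi_e$ equal to $w_e$ times a fresh sample from $\mathcal L_e$. Thus $\xi_e\in[a,b]$ for constants $0<a<b$. Let $M_e$ be the top of the support of $\xi_e$. The network has *no top atoms* if $\xi_e=M_e$ has probability zero for every $e$.

We assume that the law of the network is invariant and ergodic under integer translations. It is *isotropic* if it is also invariant under rotations. The grid $\mathbb Z^d$ is one admissible map. An isotropic example is the saturated random parking process with minimum distance 1 [7], with points joined when they are within distance 3.

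We write $\mathbf P,\mathbf E$ for the randomness of the network, and $\mathbb P,\mathbb E$ for that of the travel times. A point $u\in\mathbb R^d$ used as a vertex means the nearest vertex $[u]$, with ties broken lexicographically. We fix $x$ with $0<|x|\le1$ and study trips from $s=[0]$ to $g_n=[nx]$.

**Policies.** The driver knows the network and chooses each edge using the travel times observed so far. Let $T$ be the arrival time. A policy *meets the deadline* $B$ if $T\le B$ almost surely. We allow our constructions to drive through the goal, since stopping there could only reduce $T$.

**Utility Functions.** The driver minimizes the certainty equivalent
$$\mathrm{CE}_\gamma(T)=\gamma^{-1}\log\mathbb E e^{\gamma T},\qquad \mathrm{CE}_0(T)=\mathbb ET .$$
Positive $\gamma$ means risk aversion. The utility $U_L$ of [5] is the case $\gamma=0$, and their constrained exponential utility corresponds to $\gamma<0$. Let $V_\gamma(u,g,B)$ be the infimum of $\mathrm{CE}_\gamma(T)$ over policies from $u$ to $g$ that meet $B$.

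Let $D_\theta$ be the shortest-path metric with weights $c_e(\theta)=\mathrm{CE}_\theta(\xi_e)$. Let $W=D_\infty$ be the metric with weights $M_e$. We call a $W$-shortest path *safe*. For each of these metrics, a shortest path between vertices $u,v$ has between $|u-v|/R$ and $bR|u-v|/a$ edges.

The second derivative of $\log\mathbb Ee^{\theta\xi_e}$ lies in $[0,b^2/4]$, so $0\le c_e'(\theta)\le b^2/8$. With $\kappa=b^2/(8a)$, it follows that
$$D_\gamma\le D_\theta\le(1+\kappa(\theta-\gamma))D_\gamma\qquad(\gamma\le\theta<\infty).\tag{1}$$

Let $\mathbb Q$ be the law under which each travel time is tilted by the density $e^{\gamma(\xi_e-c_e(\gamma))}$. Then
$$\mathbb E^{\mathbb Q}\xi_e=c_e(\gamma)+\gamma c_e'(\gamma)\le c_e(\gamma)+\max\{\gamma,0\}\,b^2/8.\tag{2}$$
A policy that meets a deadline takes boundedly many steps. A change of measure, or Wald's identity when $\gamma=0$, therefore gives
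$$\mathrm{CE}_\gamma(T)=\mathrm{CE}^{\mathbb Q}_\gamma\Big(\sum_{\text{traversals}}c_e(\gamma)\Big).\tag{3}$$

### 3.1 Lower Bounds

LEMMA 1. *Without a deadline, the optimal value from $u$ to $g$ is $D_\gamma(u,g)$. The deadline $B$ can be met if and only if $B\ge W(u,g)$. For $0<\gamma\le\theta$,*
$$V_\gamma(u,g,B)\ge B-\frac\theta\gamma\big(B-D_\theta(u,g)\big).\tag{4}$$

PROOF. A shortest path attains $D_\gamma(u,g)$. Conversely, let $h=\min\{D_\gamma(\cdot,g),D_\gamma(u,g)\}$, and let $t_i,v_i$ be the time and vertex after $i$ steps. Under any policy, $\gamma^{-1}e^{\gamma(t_i+h(v_i))}$ is a submartingale. For $\gamma=0$, use $t_i+h(v_i)$. Since $h$ is bounded, dominated convergence gives $\mathrm{CE}_\gamma(T)\ge D_\gamma(u,g)$ whenever the left side is finite.

If $T\le B$, then $B\ge D_\theta(u,g)$ for every $\theta$, and hence $B\ge W(u,g)$. A safe path gives the converse. Finally, $T\le B$ implies
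$$\mathbb Ee^{\gamma(T-B)}\ge\mathbb Ee^{\theta(T-B)}\ge e^{\theta(D_\theta(u,g)-B)}.\qquad\square$$

The *price* of the deadline is $V_\gamma(u,g,B)-D_\gamma(u,g)$. It is largest at the *tightest deadline* $B=W(u,g)$.

### 3.2 Large-Scale Geometry

LEMMA 2. *There are deterministic norms $\mu_\theta$, for $\theta\in\mathbb R\cup\{\infty\}$, such that almost surely*
$$\sup_{|u|,|v|\le r}|D_\theta(u,v)-\mu_\theta(v-u)|=o(r)$$
*for every $\theta$, and uniformly for $\theta$ in bounded intervals.*

PROOF. Fix $\theta$. For $u=0$ this is the shape theorem [1]: Kingman's theorem gives the limit in rational directions, and the bound $D_\theta(u,v)=O(1+|u-v|)$ makes it deterministic and uniform in the direction.

Given $\epsilon>0$, call $u\in\mathbb Z^d$ good if $|D_\theta(u,v)-\mu_\theta(v-u)|\le\epsilon|v-u|+K$ for all $v$. For large $K$, the origin is good with probability at least $1-\epsilon^d$. By the ergodic theorem, for large $r$ every point in the ball of radius $r$ is within $O(\epsilon r)$ of a good point. The supremum is therefore $O(\epsilon r)$.

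Apply this to $\theta=\infty$ and to rational $\theta$, and use (1). □

We write $\omega=\mu_\infty$ and $H_y(\theta)=\theta(\omega(y)-\mu_\theta(y))$. The next lemma shows that every long path near the source saves time against its worst case.

LEMMA 3. *There is a deterministic nondecreasing function $J:(0,\infty)\to(0,\infty)$ with the following property. For each $\theta>0$, almost surely, for all large $k$, every self-avoiding path of $k$ edges that starts within $k$ edges of $s$ satisfies*
$$\sum_e\theta\,(M_e-c_e(\theta))\ge J(\theta)k.\tag{5}$$
*If there are no top atoms, then $J(\theta)\to\infty$ as $\theta\to\infty$. In all cases,*
$$H_y(\theta)\ge J(\theta)\,\omega(y)/b.\tag{6}$$

PROOF. The summand equals $-\log\mathbb Ee^{-\theta(M_e-\xi_e)}$. Since $w_e\ge1$, it is at least the same quantity $G_e(\theta)$ computed for the unscaled law $\mathcal L_e$. The $G_e(\theta)$ are i.i.d., positive and nondecreasing in $\theta$. Without top atoms, they tend to infinity.

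Put $q=(4\Delta^2)^{-2}$ and $2J(\theta)=\sup\{t:\mathbf P(G_e(\theta)<t)\le q\}$. There are at most $\Delta^{2k+1}$ paths to consider. On each, the probability that more than half the edges have $G_e(\theta)<2J(\theta)$ is at most $2^kq^{k/2}$. The union bound is $\Delta2^{-k}$, so Borel–Cantelli gives (5).

For (6), apply (5) to a safe path from $s$ to $[ny]$, which has at least $W(0,ny)/b$ edges, and let $n\to\infty$. □

Set $\delta=J(1)$. By (6), $\delta\le b$ and
$$\omega-\mu_\gamma\ge\delta\omega/b\qquad(\gamma\le1).\tag{7}$$

## 4. THE PRICE PER UNIT DISTANCE

Throughout this section, we fix a network for which Lemma 2 holds and (5) holds for all positive integers $\theta$. For $\ell\ge\omega(y)$, define
$$\Psi_\gamma(y,\ell)=\begin{cases}\mu_\gamma(y),&\gamma\le0,\\[4pt] \displaystyle\sup_{\gamma\le\theta<\infty}\Big[\ell-\frac\theta\gamma\big(\ell-\mu_\theta(y)\big)\Big],&\gamma>0.\end{cases}$$
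As a function of $\ell$, this is finite, convex and nonincreasing. In particular, it is continuous for $\ell>\omega(y)$.

### 4.1 Deadlines with a Margin

LEMMA 4. *Let $u_n,v_n$ be vertices with $u_n/n\to u$ and $v_n/n\to u+y$, where $y\ne0$. If $B_n/n\to\ell>\omega(y)$, then*
$$\limsup_n V_\gamma(u_n,v_n,B_n)/n\le\Psi_\gamma(y,\ell).$$

PROOF. Fix $\lambda\in(\omega(y),\ell)$ and a large integer $m$. Put $h=n/m$, and take the waypoints $z_j=[u_n+j(v_n-u_n)/m]$ for $0\le j\le m$. By Lemma 2,
$$D_\theta(z_i,z_j)=|j-i|\,h\,\mu_\theta(y)+o(n).$$
In stage $j$, the driver follows a shortest path from $z_{j-1}$ to $z_j$ for one of our metrics. Write the duration of this stage as $hY_j$. For large $n$ we have $|Y_j-\lambda|\le C$, with $C$ independent of $m$.

*Case $\gamma\le0$.* Use $D_\gamma$-shortest paths. If some stage has $Y_j>\lambda$, finish along a safe path from $z_j$. Then $T\le n\lambda+Ch+o(n)$, so the deadline is met when $m$ and then $n$ are large.

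By (2), each planned stage has $\mathbb Q$-mean at most $h\mu_\gamma(y)+o(n)$, and its variance is $O(n)$. The driver therefore switches with $\mathbb Q$-probability $o(1)$. By (3) and Jensen's inequality,
$$\mathrm{CE}_\gamma(T)\le\mathbb E^{\mathbb Q}\sum c_e(\gamma)\le n\mu_\gamma(y)+o(n).$$

*Case $\gamma>0$.* Put $\eta=m^{-1/2}$ and $\Theta=2\gamma\lambda/(\lambda-\omega(y))$. Define
$$\theta_1=\gamma,\qquad\theta_{j+1}=\max\{\gamma,\ \theta_j+\eta(Y_j-\lambda)\}.$$
In stage $j$, use a $D_{\theta_j}$-shortest path if $\theta_j\le\Theta$, and a safe path otherwise.

We first check the deadline. For large $n$, a stage with $\theta_j>\Theta$ always has $Y_j\le(\lambda+\omega(y))/2$, so it does not increase $\theta_j$. Hence $\theta_j\le\Theta+C$ throughout. Since $\eta\sum_j(Y_j-\lambda)\le\theta_{m+1}$, we get
$$T\le n\lambda+n\eta(\Theta+C),$$
which is at most $B_n$ when $m$ and then $n$ are large.

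Next we bound the value. The numbers $q_j=\theta_j-\gamma$ satisfy $q_1=0$ and
$$q_{j+1}^2\le q_j^2+2\eta q_j(Y_j-\lambda)+\eta^2C^2.$$
Summing gives $\sum_jq_j(Y_j-\lambda)\ge-m\eta C^2/2$. Thus, on every trajectory,
$$\gamma(T-n\lambda)\le\sum_jh\theta_j(Y_j-\lambda)+n\eta C^2/2.\tag{8}$$

Let $I=\inf_{\theta\ge\gamma}\theta(\lambda-\mu_\theta(y))$, so that $I\le\gamma\lambda$. We claim that
$$\mathbb E\big[e^{h\theta_j(Y_j-\lambda)}\mid\text{earlier stages}\big]\le e^{-hI+o(n)},$$
uniformly in the history. If $\theta_j\le\Theta$, the left side equals $\exp\big(\theta_j(D_{\theta_j}(z_{j-1},z_j)-h\lambda)\big)$, and Lemma 2 applies uniformly on $[\gamma,\Theta]$. If $\theta_j>\Theta$, the left side is at most $e^{-h\Theta(\lambda-\omega(y))/2}=e^{-h\gamma\lambda}$.

Conditioning successively and using (8), we obtain
$$\mathrm{CE}_\gamma(T)/n\le\lambda-I/\gamma+\eta C^2/(2\gamma)+o(1).$$
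Here $\lambda-I/\gamma=\Psi_\gamma(y,\lambda)$. Let $n\to\infty$, then $m\to\infty$, and then $\lambda\uparrow\ell$. □

Intuitively, a driver who falls behind schedule imitates a more risk-averse driver who has no deadline.

### 4.2 Arbitrary Deadlines

THEOREM 1. *Almost surely, the following holds for every $\gamma\in\mathbb R$ and every sequence $B_n\ge W(s,g_n)$ with $B_n/n\to\ell<\infty$. If $\gamma>0$ and $\ell=\omega(x)$, assume that there are no top atoms. Then*
$$\lim_{n\to\infty}V_\gamma(s,g_n,B_n)/n=\Psi_\gamma(x,\ell).$$
*The lower bound holds without the assumption on atoms.*

PROOF. Lemmas 1 and 2 give the lower bound. Lemma 4 gives the upper bound when $\ell>\omega(x)$, so suppose that $\ell=\omega(x)$.

Fix a small $\beta>0$. Choose a positive integer $\theta$ with $J(\theta)\beta/2>\gamma\ell$, which is possible by Lemma 3. Put $\sigma=J(\theta)/(2\theta)$ and $k=\lfloor\beta n\rfloor$.

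The driver first follows a safe path towards $g_n$ for $k$ edges, reaching a vertex $u_n$. The time saved, $S=\sum(M_e-\xi_e)$, satisfies
$$\mathbb P(S<\sigma k)\le e^{\theta\sigma k}\,\mathbb Ee^{-\theta S}\le e^{-J(\theta)k/2}$$
by (5). If $S<\sigma k$, the driver stays on the safe path. Otherwise at least $B_n'=W(u_n,g_n)+\sigma k$ remains. The driver then uses a policy from $u_n$ that meets $B_n'$ and is within 1 of optimal. Its duration $T'$ is independent of $S$. In both cases $B_n$ is met.

We have $\mathrm{CE}_\gamma(T)\le bk+\mathrm{CE}_\gamma(T')+O(1)$. Indeed, for $\gamma\ge0$ the event $S<\sigma k$ contributes $o(1)$ to $\mathbb Ee^{\gamma T}$, or to $\mathbb ET$ when $\gamma=0$. For $\gamma<0$, we use $\mathbb Ee^{\gamma T}\ge\mathbb P(S\ge\sigma k)\,e^{\gamma bk}\,\mathbb Ee^{\gamma T'}$.

Pass to a subsequence that attains the limit superior and has $u_n/n\to x-y$. Then $|x-y|\le R\beta$. By Lemma 4,
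$$\limsup_nV_\gamma(s,g_n,B_n)/n\le b\beta+\Psi_\gamma(y,\omega(y)+\sigma\beta)\le b\beta+\Psi_\gamma(y,\omega(y)).$$

To let $\beta\to0$, we need $y\mapsto\Psi_\gamma(y,\omega(y))$ to be continuous. This is clear for $\gamma\le0$. For $\gamma>0$, the function equals $\omega(y)-\gamma^{-1}\inf_{\theta\ge\gamma}H_y(\theta)$. By (6), $H_y(\theta)\ge\gamma\omega(y)\ge H_y(\gamma)$ once $J(\theta)\ge b\gamma$. The infimum can therefore be restricted to a compact interval independent of $y$, on which $H_y(\theta)$ is uniformly Lipschitz in $y$. □

### 4.3 When the Guarantee Is Free

COROLLARY 1. *In the setting of Theorem 1, the price is $o(n)$ if $\gamma\le0$. If $\gamma>0$, it is $o(n)$ when*
$$\ell\ \ge\ \sup_{\theta>\gamma}\frac{\theta\mu_\theta(x)-\gamma\mu_\gamma(x)}{\theta-\gamma},\tag{9}$$
*and of order $n$ otherwise. If $0<\gamma\le(\delta/b)\min\{1,1/\kappa\}$, then (9) holds for every $\ell\ge\omega(x)$.*

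PROOF. Condition (9) says that the supremum defining $\Psi_\gamma$ is attained at $\theta=\gamma$, where its value is $\mu_\gamma(x)$. For the last claim, it suffices to show that $H_x(\theta)\ge H_x(\gamma)$ for all $\theta\ge\gamma$. If $\theta\le1$, then (1) and (7) give
$$H_x(\theta)-H_x(\gamma)\ge(\theta-\gamma)\,\omega(x)\,(\delta/b-\kappa\gamma)\ge0.$$
If $\theta\ge1$, then (6) gives $H_x(\theta)\ge\delta\omega(x)/b\ge\gamma\omega(x)\ge H_x(\gamma)$. □

## 5. BOUNDED PRICE

We now improve $o(n)$ to $O(1)$ in two settings:

- **(a)** The network is isotropic, and $\gamma$ is any real number below a small positive constant.
- **(b)** The map is $\mathbb Z^d$, all edges have the same mean, $\gamma=0$, and $\omega$ is differentiable at $x$.

In (a), all the norms are multiples of the Euclidean norm. In (b), differentiability holds for almost every $x$, since $\omega$ is convex.

Write $D=D_\gamma$ and $g=g_n$. The *fast path* from a vertex $z$ is a $D$-shortest path to $g$. In (b), we choose a monotone lattice path that stays within bounded distance of the segment from $z$ to $g$.

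### 5.1 Regular Distances

Lemma 2 determines distances to the goal only up to $o(n)$. We need their increments near the source, with an error that does not depend on $n$. For a metric $\rho$ and a norm $\nu$, call $n$ *$(\epsilon,K)$-regular for $(\rho,\nu)$* if
$$|\rho(u,v)-\nu(v-u)|\le\epsilon(|u|+|v|)+K\quad\text{for all }u,v\in\mathbb R^d,\tag{10}$$
$$|\rho(0,nx)-\rho(rx,nx)-r\nu(x)|\le\epsilon|r|+K\quad\text{for all }r\in[-n,n].\tag{11}$$

LEMMA 5. *For every $\theta\in\mathbb R\cup\{\infty\}$ and $\epsilon>0$,*
$$\lim_{K\to\infty}\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbf P\big(n\text{ is not }(\epsilon,K)\text{-regular for }(D_\theta,\mu_\theta)\big)=0.$$

PROOF. Write $(\rho,\nu)=(D_\theta,\mu_\theta)$. By Lemma 2, (10) holds almost surely for some finite $K$.

For (11), translate by an integer vector nearest to $-nx$ and round $r$ to an integer. The translation preserves the law, and the roundings change distances by $O(1)$. Put $F(j)=j\nu(x)-\rho(-jx,0)$. It suffices to bound the expected number of $n\le N$ that violate
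$$|F(j)-F(n)|\le\epsilon|j-n|+K\quad\text{for all integers }0\le j\le2N.\tag{12}$$

Fix $k$ and let $Z_i=(F(i+k)-F(i))/k$. By the triangle inequality,
$$Z_i\ge\nu(x)-\rho(-(i+k)x,-ix)/k.$$
Stationarity, Lemma 2 and bounded convergence give $\mathbf E\max\{-Z_i,0\}\le\alpha_k$ for all $i$, where $\alpha_k\to0$. Also $\mathbf EF(j)=o(j)$, so telescoping gives $\sum_{0\le i<2N}\mathbf EZ_i=o(N)$. Hence
$$\sum_{0\le i<2N}\mathbf E|Z_i|\le4\alpha_kN+o(N).$$

The average $k^{-1}\sum_{i=j}^{j+k-1}F(i)$ is within $O(k)$ of $F(j)$, and its increment from $j$ to $j+1$ is $Z_j$. Take $K$ to be at least a large multiple of $k$. If $n$ violates (12), then $|Z_i|$ has average greater than $\epsilon$ on some subinterval of $[0,2N)$ that starts at $n$ or ends at $n-1$.

By the one-sided Hardy–Littlewood maximal inequality, there are at most $(2/\epsilon)\sum_{0\le i<2N}|Z_i|$ such $n$. Their expected proportion is at most $8\alpha_k/\epsilon+o(1)$, and $k$ is arbitrary. □

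### 5.2 Progress Along Fast Paths

Put $\mu=\mu_{\min\{\gamma,0\}}$ and $\zeta=\delta a/(2b)$. We show that, after an initial stretch, a fast path reduces the worst-case distance to the goal by more than it costs.

LEMMA 6. *In settings (a) and (b), there is $\epsilon>0$, depending only on $x,\mu,\omega,a,b,R,\delta$, with the following property. Let $K\ge1$, and let $n$ be $(\epsilon,K)$-regular for both $(W,\omega)$ and $(D,\mu)$. Let $K/\epsilon\le k\le\epsilon n$, let $z$ be within $2k$ edges of $s$, and let $v$ lie $i$ edges along the fast path from $z$. Then*
$$W(z,g)-W(v,g)-D(z,v)\ge\zeta(i-k).\tag{13}$$

PROOF. Suppose there is a sequence of counterexamples with $\epsilon\to0$. The networks and metrics may vary, but the listed data are fixed. Put $j=k+i$. Then
$$j\to\infty,\quad K=o(j),\quad |z|+|v|=O(j),\quad |z|=o(n),\quad j=O(n).$$
Pass to a subsequence with $(v-z)/j\to y$ and $n/j\to A\in(0,\infty]$. By (10), $D(z,v)=j\mu(y)+o(j)$. We claim that
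$$y=tx\ \text{ for some }t\ge0,\qquad W(z,g)-W(v,g)=jt\,\omega(x)+o(j).\tag{14}$$
In (b), the choice of the fast path already gives $y=tx$ with $0\le t\le A$.

*Case $A<\infty$.* Here $z=o(j)$ and $g/j\to Ax$. In (a), the identity $D(z,v)+D(v,g)=D(z,g)$ and (10) give
$$\mu(y)+\mu(Ax-y)=\mu(Ax).$$
Strict convexity gives $y=tx$ with $0\le t\le A$. In both settings, (10) for $W$ now yields (14).

*Case $A=\infty$.* Let $(\rho,\nu)$ be either pair for which $\nu$ is differentiable at $x$, and let $u\in\{z,v\}$. Fix $A'$ and put $r=A'j$, which is eventually at most $n$. The triangle inequality gives
$$\rho(-rx,g)-\rho(-rx,u)\le\rho(u,g)\le\rho(u,rx)+\rho(rx,g).$$
Applying (10) and (11), we obtain
$$\nu(rx)-\nu(rx-u)-o(j)\le\rho(0,g)-\rho(u,g)\le\nu(rx+u)-\nu(rx)+o(j).$$
Both differences of norms are within $\eta(A')j$ of $\nabla\nu(x)\cdot u$, where $\eta(A')\to0$ as $A'\to\infty$. Therefore
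$$\rho(z,g)-\rho(v,g)=j\,\nabla\nu(x)\cdot y+o(j).\tag{15}$$
In (a), (15) for $D$ gives $\mu(y)=\nabla\mu(x)\cdot y$. Thus
$$\mu(x+y)\ge\nabla\mu(x)\cdot(x+y)=\mu(x)+\mu(y),$$
and strict convexity gives $y=tx$ with $t\ge0$. In both settings, (15) for $W$ yields (14).

By (14), (7) and $D(z,v)\ge ai$, the left side of (13) equals
$$\Big(\frac{\omega(x)}{\mu(x)}-1\Big)D(z,v)+o(j)\ \ge\ 2\zeta i-o(j).$$
This is eventually at least $2\zeta i-\zeta j=\zeta(i-k)$, a contradiction. □

### 5.3 The Policy

THEOREM 2. *Let $p_n=V_\gamma(s,g_n,W(s,g_n))-D_\gamma(s,g_n)$ be the price of the tightest deadline. In setting (a), there is a deterministic $\gamma_1>0$ such that, for every $\gamma\le\gamma_1$,*
$$\lim_{K\to\infty}\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbf P(p_n>K)=0.$$
*The same conclusion holds in setting (b).*

In other words, for a distance chosen uniformly from $\{1,\dots,N\}$, the price is bounded in probability as $N\to\infty$.

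PROOF. Take $\epsilon$ from Lemma 6. It is the same for all $\gamma\ge0$, because then $\mu=\mu_0$. In (a), choose $\gamma_1\le\min\{1,2\zeta/b^2\}$ so small that
$$|\mu_\gamma(y)-\mu_0(y)|\le\epsilon|y|/2\qquad(0\le\gamma\le\gamma_1),$$
using (1). Then $(\epsilon/2,K)$-regularity for $(D,\mu_\gamma)$ implies $(\epsilon,K)$-regularity for $(D,\mu)$.

Let $K\ge1$. Suppose that $n$ is $(\epsilon,K)$-regular for $(W,\omega)$ and $(D,\mu)$, and that (5) holds with $\theta=1$ for all $k\ge K$. By Lemmas 3 and 5, it suffices to bound $p_n$ under these assumptions by a deterministic constant that depends on $K$ but not on $n$.

*Construction.* At vertex $v$ and time $t$, define the *slack* as $W(s,g)-t-W(v,g)$. It starts at zero. A step along a safe path to $g$ never reduces it, and any step reduces it by at most $2b$.

The driver proceeds in rounds and stops on reaching $g$. A round of *size* $k$ starts within $k$ edges of $s$ and runs as follows.

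1. If $k>\epsilon n$, follow a safe path to $g$.
2. Otherwise, follow a safe path towards $g$ for $k$ edges. Then follow the fast path for as long as the slack is at least $2b$.
3. If this stops short of $g$ after a total of $j\ge k$ edges in the round, begin a round of size $2j$.

The new round starts within $k+j\le2j$ edges of $s$, as required. The slack is never negative, so the deadline is met.

Put $c=\zeta^2/(2b^2)$. The first size $k_1$ is the least integer with
$$k_1\ge\max\{K,\,K/\epsilon,\,8b/\zeta\}\qquad\text{and}\qquad\sum_{j\ge k_1}e^{-cj/2}\le\tfrac12 .$$

*Rounds rarely fail.* Consider a round of size $k\le\epsilon n$. Its planned route is fixed when it begins. Since $\gamma\le1$, (5) gives $\sum(M_e-c_e(\gamma))\ge\delta k\ge2\zeta k$ on the first $k$ edges. Adding (13), we find that the slack after $j=k+i$ edges of the route is at least
$$\zeta j-\sum_{\text{first }j\text{ edges}}(\xi_e-c_e(\gamma)).$$
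By (2), each summand has $\mathbb Q$-mean at most $\zeta/4$. Also $2b\le\zeta j/4$. Stopping at step $j$ thus requires the sum to exceed its mean by $\zeta j/2$. By Hoeffding's inequality, this has $\mathbb Q$-probability at most $e^{-cj}$, conditionally on the earlier rounds.

Let $Z$ be the sum of the sizes of the current round and all later ones. We claim that $\mathbb E^{\mathbb Q}e^{cZ/4}\le2e^{ck/4}$ at the start of any round of size $k\ge k_1$. This is clear for $k>\epsilon n$. For smaller $k$, downward induction gives
$$\mathbb E^{\mathbb Q}e^{cZ/4}\le e^{ck/4}\Big(1+\sum_{j\ge k}e^{-cj}\cdot2e^{cj/2}\Big)\le2e^{ck/4}.$$

*The price.* Now let $Z$ be the sum of all the sizes. A round of size $k$ takes at most $C_1k$ steps on its safe path, where $C_1$ depends only on $\epsilon,a,b,R$. For a step from $v$ to $v'$ along $e$, the excess $c_e(\gamma)+D(v',g)-D(v,g)$ is at most $2b$, and it is zero on a fast path. Hence
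$$\sum_{\text{traversals}}c_e(\gamma)\le D(s,g)+2bC_1Z.$$

Put $\gamma'=c/(8bC_1)$. This is the same for all $\gamma\ge0$, so by decreasing $\gamma_1$ we may assume $\gamma\le\gamma'$. By (3) and the monotonicity of certainty equivalents in $\gamma$,
$$p_n\le\mathrm{CE}^{\mathbb Q}_{\gamma'}(2bC_1Z)\le2bC_1k_1+(\log2)/\gamma'.\qquad\square$$

Isotropy was used only to make $\mu$ strictly convex and both $\mu$ and $\omega$ differentiable at $x$. The conclusion holds for any network in our model with these properties.

## 6. TWO GRID NETWORKS

### 6.1 Adaptive Policies and Fixed Routes

Place the travel times of [5], before discretization, on $\mathbb Z^d$. They are rescaled Beta variables with mean 1, and the $M_e$ are i.i.d. uniform on $[1,3/2]$. There are no top atoms, so Theorem 1 applies to every $\gamma$ and every $\ell\ge\omega(x)$.

Call a policy *fixed* if its route is chosen independently of the travel times. This includes every policy that is Markovian in the original, unaugmented state space.

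COROLLARY 2. *In this network, let $\gamma=0$ and impose the tightest deadline. For almost every $x$, the price is bounded in the sense of Theorem 2. There is also $\delta'>0$ such that, almost surely, for all large $n$, every fixed policy that meets the deadline has $\mathbb ET\ge(1+\delta')D_0(s,g_n)$.*

PROOF. The first claim is setting (b). The worst-case duration of a fixed route is the sum of its $M_e$, so a fixed policy must use a safe path.

Krishnan, Rassoul-Agha and Seppäläinen [12, Theorem 2.5] prove a result that includes the following. For bounded, nonnegative, atomless i.i.d. weights on $\mathbb Z^d$, there is $\delta'>0$ such that almost surely every shortest path from $0$ to any sufficiently distant $g$ has at least $(1+\delta')|g|_1$ edges. Apply this to the weights $M_e$. Each edge has mean 1, and $D_0(s,g_n)=|g_n|_1$. □

### 6.2 A Guarantee That Costs the Cautious Driver More

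On $\mathbb Z^2$, give each edge one of two types independently.

| Type | Frequency | Travel times | Probabilities |
|---|---|---|---|
| A | 3/4 | 1, 3 | 1/2, 1/2 |
| B | 1/4 | 1, 2, 4 | 0.02, 0.97, 0.01 |

Both types have mean 2. Let $x=(1/2,1/2)$.

COROLLARY 3. *For $\gamma=0$, the price of the tightest deadline is bounded in the sense of Theorem 2. For $\gamma=2$, it almost surely exceeds $n/10$ for all large $n$.*

PROOF. We use the flat-edge theorem [4, 15]. If bounded i.i.d. weights on $\mathbb Z^2$ take their minimum value $m>0$ with probability above the critical value of oriented bond percolation, then their norm equals $m|y|_1$ in an open cone around the diagonal. That critical value is at most $2/3$ [13]. Hence $\omega(y)=3|y|_1$ near $x$, and setting (b) gives the first claim.

A monotone lattice path and the law of large numbers give
$$\mu_2(x)\le\tfrac38\log\frac{e^2+e^6}{2}+\tfrac18\log\big(0.02e^2+0.97e^4+0.01e^8\big)<2.55.$$
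At $\theta=5$, type A has $c_e(5)\ge3-(\log2)/5$, and type B has $c_e(5)\ge4-(\log100)/5>3$. Thus $\mu_5(x)\ge3-(\log2)/5$, and
$$\Psi_2(x,3)\ge3-(\log2)/2>2.65.$$
The lower bound in Theorem 1 finishes the proof. □

Intuitively, the risk-averse driver likes type B for its small variance, while the guarantee favors type A for its smaller maximum. The risk-neutral driver can count on accumulating slack. The risk-averse driver gives most weight to the trips on which little accumulates.

## 7. CONCLUSIONS

We determined the first-order price of a hard deadline for linear and exponential utilities in homogeneous random road networks. It is given by a one-parameter family of shortest-path norms, and it is attained by adjusting risk aversion during the trip. In two natural classes of networks, we also showed that the tightest guarantee has bounded total price.

Some homogeneity is necessary. If two long disjoint roads join the source to the goal, one faster on average and the other faster in the worst case, the tightest deadline forces the driver onto the second.

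Three cases remain open. Theorem 2 treats typical distances, and we have not proved it for every distance. When $\gamma>0$, $\ell=\omega(x)$ and top atoms are present, Theorem 1 gives only a lower bound. Finally, we have not determined how a hard deadline changes the exponentially small probability of missing an earlier, soft one.
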